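\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\bP}{\overline P}
\newcommand{\cI}{\mathcal I_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}}

\begin{document}

\title{Estimating the Homogeneous Coefficient of a Partially Heterogeneous Linear Regression under Unbounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Lu and Lin (2017) studied the regression $Y_i=X_i^T\beta+Z_i^T\theta_i+\epsilon_i$ and obtained an asymptotically normal estimator of $\beta$ under a variance condition on all the $\theta_i\in\mathbb R^d$. We restrict only $m$ of the $n$ vectors $\theta_i$, which must lie in an unknown ball of fixed radius. The dimensions are fixed, the errors are i.i.d.\ and independent of the covariates, and the design is smooth and nondegenerate near $Z=0$. With $L=\log(en/m)$, let $\omega_n$ equal $(L/m)^{1/2}$ for $d=1$, $\{n/(m^4L)\}^{1/6}$ for $d=2$, and $(n/m^4)^{1/6}$ for $d\ge3$. If $\omega_n^2\log n\to0$, an estimator that does not use $m$ converges at rate $\omega_n$ and is asymptotically normal after studentization. For normal errors and under moment conditions on the design, a matching lower bound holds. Thus $m\gg\log^2n$ is enough for inference when $d=1$, while $m\gg\sqrt n$ is necessary if $Z$ contains an intercept.

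\medskip
{\it Key words:} Regression, heterogeneity, incidental parameters, minimax rate, asymptotic normality.
\end{abstract}

\section{Introduction}

Customers, like patients, respond alike to some variables and very differently to others. A regression that allows for both kinds of effect is
\begin{equation}\label{model}
Y_i=X_i^T\beta+Z_i^T\theta_i+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
The covariates $(X_i,Z_i)\in\mathbb R^{d_X}\times\mathbb R^d$ are i.i.d., the dimensions are fixed, and $\theta_1,\dots,\theta_n$ are unknown nonrandom vectors. We ask how similar the $\theta_i$ must be for inference on the homogeneous coefficient $\beta$ to be possible, and how accurate it can then be.

One line of work assumes that the $\theta_i$ take a small number $k_0$ of values and applies a fusion penalty (Ma and Huang; 2017). In Ma et al.\ (2016), a local minimizer is asymptotically normal if the subgroups are separated and each is much larger than $\sqrt{k_0n\log n}$. This forces $k_0=o\{(n/\log n)^{1/3}\}$. Lin et al.\ (2017) dispensed with subgroups in the estimation of $\beta$. Their main estimation result, Theorem 3.1, gives root-$n$ asymptotic normality of least squares when a weighted empirical variance of $\theta_1,\dots,\theta_n$ converges. This restricts every individual, and a single large $\theta_i$ can ruin the estimator.

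A second line of work leaves all but $m$ observations uncontrolled. For outliers that do not depend on the design, which is the case $Z\equiv1$, d'Orsi et al.\ (2021) obtained the optimal rate $\sqrt n/m$. For normal observations with a common mean, of which $m$ have bounded variance, Compton and Valiant (2024) attained $(n/m^4)^{1/6}$ up to logarithms when $m\ge n^{1/4}$, matching Liang and Yuan (2020); see also Han et al.\ (2026). The regression version of that problem is treated by Pensia et al.\ (2022) and by Compton and Schramm (2026), the work closest to ours. Suppose that $Z$ is centered normal and independent of $X$, the errors are centered normal, and $m$ of the $\theta_i$ are bounded. Then discarding $Z$ turns (\ref{model}) into that heteroskedastic regression, so the exponent $1/6$ below is not new. In general, however, $Z_i^T\theta_i+\epsilon_i$ is neither symmetric nor unimodal nor independent of $X_i$. Moreover, observing $Z$ changes the rate when $d\le2$.

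We assume that $m$ of the $\theta_i$ lie in some ball of fixed radius, and leave the rest arbitrary. Put
\begin{equation}\label{rate}
L=\log\frac{en}{m},\qquad
\omega_n=\begin{cases}(L/m)^{1/2},&d=1,\\ \{n/(m^4L)\}^{1/6},&d=2,\\ (n/m^4)^{1/6},&d\ge3.\end{cases}
\end{equation}
For nondegenerate i.i.d.\ errors independent of the covariates, we prove the following.
\begin{itemize}
\item If the design is smooth and nondegenerate near $Z=0$ and $\omega_n^2\log n\to0$, our estimator has error $O_p(\omega_n)$ and yields asymptotically exact Wald confidence sets. It adapts to $m$ and to the ball. No moments or symmetry are needed, and $X$ may depend on $Z$ in an unknown way.
\item For normal errors and designs that satisfy two moment conditions, no estimator improves on $\omega_n$ by more than a constant factor. The logarithms in (\ref{rate}) are therefore exact.
\item If the design is smooth and nondegenerate only near some other point, possibly with discrete coordinates in $Z$, asymptotic normality holds at rate $\sqrt n/m$ for $m\gg\sqrt{n\log n}$. For normal errors and square integrable $X$, this rate is optimal when $Z$ contains an intercept.
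\end{itemize}
A bounded empirical variance places half of the $\theta_i$ in a ball of fixed radius, and all these rates then equal $n^{-1/2}$. The price of the much larger parameter space is the local condition on the design and the assumption of i.i.d.\ errors independent of the covariates. Lin et al.\ (2017) require neither.

Section 2 constructs the estimator. Section 3 states the upper and lower bounds and a consequence for subgroup-averages. All proofs are in the appendix.

\section{Methodology}

\subsection{Estimating functions}

Write $O_i=(X_i,Z_i,Y_i)$, and use $|\cdot|$ for the Euclidean norm of a vector or matrix and for the size of a set. Draw at random two disjoint index sets $\mathscr D_1,\mathscr D_2$ of size $n_0=\lfloor n/4\rfloor$. Let $\mathscr R$ contain the other $n_1=n-2n_0$ indices, and assign each of them to $\mathscr R_1$ or $\mathscr R_2$ by an independent fair coin. For $k=1,2$ put
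$$P_kf=\frac2{n_1}\sum_{i\in\mathscr R_k}f(O_i).$$

We first build an instrument that has approximately mean zero given $Z$. Let $K$ be an infinitely differentiable kernel supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,d$. Put $h=n^{-1/(2d+1)}$, $K_h(z)=h^{-d}K(z/h)$ and
$$\widehat V_k(x,z)=\frac1{n_0}\sum_{i'\in\mathscr D_k}K_h(z-Z_{i'})(x-X_{i'})\one\{|X_{i'}|\le1\}.$$

Next we choose two transformations of the residual,
\begin{equation}\label{psi}
\psi_l(u)=\int_0^1t^{l-1}(1-t)\sin(tu)\,dt,\qquad l=0,1.
\end{equation}
The function $\psi_0$ is bounded and increasing, with $\psi_0'(u)=(1-\cos u)/u^2$. The function $\psi_1(u)=(u-\sin u)/u^2$ is redescending. Both vanish only at zero.

Finally we choose weights. Let $\chi:\mathbb R^d\to[0,1]$ be even, infinitely differentiable and supported in the unit ball, with $\chi(0)=1$ and a nonnegative Fourier transform. The normalized convolution square of an even bump function will do. For a small constant $\rho>0$ let
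$$w(z)=e^{-|z|}\chi(z),\qquad w_j(z)=w(2^jz/\rho),$$
and for integers $j$ set
$$W_{1j}=w_j\quad(0\le j\le\log_2n),\qquad W_{0j}=\sum_{p=0}^j2^{p-j}w_p\quad(0\le j\le\tfrac18\log_2n).$$
An index $\tau=(l,j,a,r)$ consists of such a pair $(l,j)$, a center $a\in\mathbb R^d$ and a scale $r\ge1$. Define
$$g_{\tau,b}(x,z,y)=\one\{|x|\le1\}\,W_{lj}(z)\,\psi_l\Big(\frac{y-x^Tb-z^Ta}{r}\Big),$$
and define $\dot g_{\tau,b}$ in the same way with $\psi_l'$ for $\psi_l$. With $\eta_n=(\log n)/n$, put
$$\widehat M_{k\tau}(b)=P_k[\widehat V_kg_{\tau,b}],\quad
\widehat J_{k\tau}(b)=P_k[\widehat V_kX^T\dot g_{\tau,b}],\quad
\widehat s_\tau(b)=(P_1g_{\tau,b}^2+\eta_n)^{1/2}.$$

\subsection{The procedure}

{\it Step 1.} Let $\widetilde\beta$ minimize $\sup_\tau|\widehat M_{1\tau}(b)|/\widehat s_\tau(b)$ over $b\in\mathbb R^{d_X}$, to within $1/n$.

{\it Step 2.} Among the indices with $r=1$, let $\widehat\tau$ maximize ${\rm tr}\,\widehat J_{1\tau}(\widetilde\beta)/\widehat s_\tau(\widetilde\beta)$, to within $1/n$.

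{\it Step 3.} Let $\widehat\beta$ minimize $|\widehat M_{2\widehat\tau}(b)|$ over $|b-\widetilde\beta|\le\rho$, and put $\widehat J=\widehat J_{2\widehat\tau}(\widehat\beta)$.

{\it Step 4.} For $i\in\mathscr R_2$ and $i'\in\mathscr D_2$ write
$$H_{ii'}(f)=\frac2{n_0n_1}K_h(Z_i-Z_{i'})(X_i-X_{i'})\one\{|X_{i'}|\le1\}f(O_i).$$
Let $H_{i\cdot}$ and $H_{\cdot i'}$ be the row and column sums of this array at $f=g_{\widehat\tau,\widetilde\beta}$, and put
$$\widehat\Xi=\sum_iH_{i\cdot}H_{i\cdot}^T+\sum_{i'}H_{\cdot i'}H_{\cdot i'}^T.$$

\head{Remark 2.1.} {\it (1) The instrument is the residual of Robinson (1988), weighted by a density as in Powell et al.\ (1989) and undersmoothed on a separate sample as in Newey and Robins (2018). Choosing a score on one part of the data goes back to Bickel (1982). Observations with regressors near zero are also central in Graham and Powell (2012), and Fourier methods for random coefficients appear in Beran et al.\ (1996).

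(2) The cusp of $w$ is deliberate. It gives $w$ a positive Fourier transform with polynomial tails. As a result, an individual with a remote $\theta_i$ cannot cancel the contribution of the others to the slope of the estimating function.

(3) The optimizations are not convex, and we make no claim about their cost.}

\section{Theoretical properties}

Fix $r_0\ge1$. We use the following conditions.
\begin{itemize}
\item[{\it A1.}] At least $m$ of $\theta_1,\dots,\theta_n$ lie in some ball of radius $r_0$. We call the corresponding indices the core, and denote the set of such arrays by $\Theta_n(m)$.
\item[{\it A2.}] The errors are i.i.d., independent of the covariates and not almost surely constant, and $E\cos(t\epsilon)\ge1/2$ for $|t|\le1$.
\item[{\it A3.}] On $\{|x|\le1,|z|\le2\}$ the law of $(X,Z)$ is $q(x,z)\nu(dx)dz$, where $\nu$ is a finite measure on the unit ball. The derivatives of $q$ in $z$ of orders $0,\dots,2d+2$ are continuous in $z$ and uniformly bounded. The measure $q(x,0)\nu(dx)$ is not carried by an affine hyperplane.
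\end{itemize}
Every error law satisfies the inequality in {\it A2} once $Y$ is divided by a large enough constant. For errors with mean zero and variance $\sigma^2$, any constant at least $\sigma$ works. The procedure thus presupposes an upper bound on the scale of the errors, which also absorb any homogeneous intercept. Condition {\it A3} allows discrete $X$, and holds for every nonsingular normal law of $(X,Z)$.

Put $\alpha=m/n$ and $\cI=(n\omega_n^2)^{-1}$. Then $\cI$ equals $\alpha/L$, $\alpha^{4/3}L^{1/3}$ and $\alpha^{4/3}$ in the three cases of (\ref{rate}).
\begin{itemize}
\item[{\it A4.}] $\omega_n^2\log n\to0$, or equivalently $\eta_n=o(\cI)$.
\end{itemize}
This means $m\gg\log^2n$ for $d=1$, $m\gg n^{1/4}\log^{1/2}n$ for $d=2$, and $m\gg n^{1/4}\log^{3/4}n$ for $d\ge3$.

The parameters may change with $n$. Positive constants $c,C$ may vary from line to line. They may depend on the laws of $(X,Z)$ and $\epsilon$ and on $r_0,K,\chi,\rho$, but not on $n,m,\beta,\theta_i,\tau$ or $b$. The symbol $\asymp$ denotes equality up to such constants.

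Let $\bP$ be the average of the laws of $O_i$, $i\in\mathscr R$. Applied to a data-dependent function, it integrates only the argument. Define
$$V(x,z)=\int(x-x')q(x',z)\nu(dx'),$$
$$M_\tau(b)=\bP[Vg_{\tau,b}],\qquad J_\tau(b)=\bP[VX^T\dot g_{\tau,b}].$$
The derivative of $M_\tau$ is $-J_\tau/r$. Given $(a,r)$, let $G$ be the empirical law of $v_i=(\theta_i-a)/r$, $i\in\mathscr R$, and put
$$Q_\kappa(j)=2^{-jd}\int\frac{dG(v)}{(1+2^{-j}|v|)^\kappa}\quad(\kappa=1,2),\qquad
N_\tau=\begin{cases}Q_1(j),&l=1,\\ \int W_{0j}^2(z)\,dz,&l=0.\end{cases}$$
The first lemma describes the slope and variance of each estimating function. It holds for all arrays of $\theta_i$.

\head{Lemma 3.1.} {\it Under A2 and A3 there is $\rho_0\in(0,1/2]$, depending only on the design and $\chi$, such that for each fixed $\rho\le\rho_0$ there are numbers $S_\tau>0$ with the following properties.

(i) $M_\tau(\beta)=0$, and for $|b-\beta|\le2\rho r$ and all $u\in\mathbb R^{d_X}$,
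$$u^TJ_\tau(b)u\ge cS_\tau|u|^2,\quad|J_\tau(b)|\le CS_\tau,\quad|J_\tau(b)-J_\tau(\beta)|\le CS_\tau|b-\beta|/r.$$

(ii) $\bP(g_{\tau,b}^2+\dot g_{\tau,b}^2)\le CN_\tau$ for all $b$. If $r=1$ and $|b-\beta|\le1$, then $\bP g_{\tau,b}^2\ge cN_\tau$.

(iii) If $l=1$, then $cQ_2(j)\le S_\tau\le CQ_1(j)$. If $l=0$, then $S_\tau\ge c\sum_{p=0}^j2^{p-j}Q_1(p)$.}

\medskip
From now on $\rho\in(0,\rho_0]$ is fixed. The next lemma shows that a good estimating function exists at every scale.

\head{Lemma 3.2.} {\it Assume A1--A4, and suppose that $\mathscr R$ contains at least $m/4$ indices of the core. For every $r\ge1$ there is an index $\tau$ with scale $r$ such that
\begin{equation}\label{good}S_\tau^2/N_\tau\ge c\,\cI.\end{equation}
For any fixed $c>0$, $N_\tau/\eta_n\to\infty$ uniformly over the indices that satisfy (\ref{good}).}

\medskip
The following two lemmas show that such a function can be found from the data.

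\head{Lemma 3.3.} {\it Under A2 and A3, with probability tending to one, for $k=1,2$ and all $\tau$ and $b$,
\begin{align*}
|\widehat M_{k\tau}(b)-M_\tau(b)|^2&\le C\eta_n(\bP g_{\tau,b}^2+\eta_n),\\
|\widehat J_{k\tau}(b)-J_\tau(b)|^2&\le C\eta_n(\bP\dot g_{\tau,b}^2+\eta_n),\\
P_kg_{\tau,b}^2+\eta_n&\asymp\bP g_{\tau,b}^2+\eta_n.
\end{align*}}

\head{Lemma 3.4.} {\it Under A1--A4, with probability tending to one, $|\widetilde\beta-\beta|\le C\omega_n\sqrt{\log n}$ and $\widehat\tau$ satisfies (\ref{good}).}

\medskip
Step 3 removes the factor $\sqrt{\log n}$ and leads to our main result.

\head{Theorem 3.5.} {\it Assume A1--A4 and fix $\rho\in(0,\rho_0]$. Uniformly over $\beta\in\mathbb R^{d_X}$ and $\Theta_n(m)$,
$$\widehat\beta-\beta=O_p(\omega_n),\qquad
\widehat\Xi^{-1/2}\widehat J(\widehat\beta-\beta)\stackrel D\longrightarrow N(0,{\bf I}),\qquad
\widehat J^{-1}\widehat\Xi^{1/2}=O_p(\omega_n).$$
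In particular, the Wald ellipsoid has asymptotically exact coverage and diameter $O_p(\omega_n)$.}

\head{Remark 3.1.} {\it (1) Root-$n$ inference remains possible when any fixed fraction of the $\theta_i$, say 99\%, is arbitrary. For $d=1$, the rate is within a factor $\sqrt L$ of the rate $m^{-1/2}$ of a regression fitted to a known homogeneous core.

(2) If the $\theta_i$ take $k_0$ values, then A1 holds with $m\ge n/k_0$. The theorem then permits $k_0=o(n/\log^2n)$ for $d=1$ and $k_0=o\{(n/\log n)^{3/4}\}$ for $d\ge2$, whatever the sizes and positions of the subgroups.}

\medskip
For the lower bound, the design must not carry an unusual amount of information in its tails or near $Z=0$.
\begin{itemize}
\item[{\it A5.}] $E[|X|^2(1+|Z|)]<\infty$, and $E[|X|^2\one\{|Z|\le s\}]\le Cs^d$ for $0<s\le1$.
\end{itemize}
Nonsingular normal designs satisfy this condition too.

\head{Theorem 3.6.} {\it Assume A5, and let the errors be i.i.d.\ $N(0,1)$ and independent of the covariates. There is $c>0$ such that for all $1\le m\le n$ and every possibly randomized estimator $\check\beta$,
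\begin{equation}\label{lower}
\sup_{\beta,\ (\theta_i)\in\Theta_n(m)}P(|\check\beta-\beta|\ge c\,\omega_n)\ge1/4.
\end{equation}}

\head{Remark 3.2.} {\it For normal errors and designs satisfying A3 and A5, $\omega_n$ is therefore the minimax rate throughout the range A4, and uniform consistency requires $\omega_n\to0$. We do not determine the rate in the narrow range where $\omega_n\to0$ but A4 fails.}

\medskip
Condition {\it A3} excludes a heterogeneous intercept. The following weaker condition admits one.
\begin{itemize}
\item[{\it A3$'$.}] $Z=(Z^c,Z^f)$ with $Z^c\in\mathbb R^{d'}$ and $0\le d'\le d$. For a given point $z_0=(z_0^c,z_0^f)$, the law of $(X,Z^c-z_0^c)$ restricted to the event $\{Z^f=z_0^f\}$ satisfies {\it A3} with $d'$ for $d$.
\end{itemize}
In this case we modify the procedure in three ways. In the kernel and the weight, but not in the residual, replace $Z$ by $Z^c-z_0^c$ and $d$ by $d'$, taking $K_h=w=1$ if $d'=0$. Multiply each indicator $\one\{|X|\le1\}$ by $\one\{Z^f=z_0^f\}$. Use only the weight $w_0$ and the transformation $\psi=\arctan$, so that $\tau=(a,r)$.

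\head{Theorem 3.7.} {\it Assume A1, A2, A3$'$ and $m\gg\sqrt{n\log n}$. For every sufficiently small fixed $\rho$, the modified procedure satisfies the conclusions of Theorem 3.5 with $\sqrt n/m$ in place of $\omega_n$. If a coordinate of $Z$ equals one, $E|X|^2<\infty$ and the errors are as in Theorem 3.6, then (\ref{lower}) holds with $\sqrt n/m$ in place of $\omega_n$ for all $1\le m\le n$.}

\medskip
Lastly, consider the average $\overline\theta_{\mathscr A}$ of the $\theta_i$ over a nonrandom index set $\mathscr A$. We insert our $\widehat\beta$ into the subgroup-average estimator of Lin et al.\ (2017):
$$\widehat{\overline\theta}_{\mathscr A}=\Big(\sum_{i\in\mathscr A}Z_iZ_i^T\Big)^{-1}\sum_{i\in\mathscr A}Z_i(Y_i-X_i^T\widehat\beta).$$
A variance condition is now needed only inside $\mathscr A$. Write $u_i=\theta_i-\overline\theta_{\mathscr A}$ and $\Gamma=E[ZZ^T]$.

\head{Corollary 3.8.} {\it Assume the conditions of Theorem 3.5, $E(|X|^2+|Z|^4)<\infty$, $E\epsilon=0$ and $E\epsilon^2=\sigma^2<\infty$. If $|\mathscr A|\to\infty$ and $\sum_{\mathscr A}|u_i|^2=O(|\mathscr A|)$, then $\widehat{\overline\theta}_{\mathscr A}-\overline\theta_{\mathscr A}=O_p(|\mathscr A|^{-1/2}+\omega_n)$. If also $|\mathscr A|\omega_n^2\to0$, $\max_{\mathscr A}|u_i|^2=o(|\mathscr A|)$ and $|\mathscr A|^{-1}\sum_{\mathscr A}{\rm Cov}(ZZ^Tu_i)\to\Lambda$, then
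$$\sqrt{|\mathscr A|}\,\big(\widehat{\overline\theta}_{\mathscr A}-\overline\theta_{\mathscr A}\big)\stackrel D\longrightarrow N\big(0,\Gamma^{-1}\Lambda\Gamma^{-1}+\sigma^2\Gamma^{-1}\big),$$
which is the limit obtained when $\beta$ is known.}

\section*{References}
\begin{description}
\item Beran, R., Feuerverger, A. and Hall, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. {\it Ann. Statist.}, {\bf 24}, 2569--2592.
\item Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.}, {\bf 10}, 647--671.
\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. {\it Proc. SODA}.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. {\it Proc. STOC}. arXiv:2312.02417.
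\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. {\it Proc. ICML}. arXiv:2009.14774.
\item Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. {\it Econometrica}, {\bf 80}, 2105--2152.
\item Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. {\it Proc. COLT}.
\item Lin, L., Lu, J. and Lin, C. (2017). Group-average and convex clustering for partially heterogeneous linear regression. arXiv preprint.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. {\it J. Amer. Statist. Assoc.}, {\bf 112}, 410--423.
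\item Ma, S., Huang, J. and Zhang, Z. (2016). Exploration of heterogeneous treatment effects via concave fusion. arXiv:1607.03717.
\item Moser, J. (1971). A sharp form of an inequality by N. Trudinger. {\it Indiana Univ. Math. J.}, {\bf 20}, 1077--1092.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. {\it Ann. Statist.}, {\bf 15}, 780--799.
\item Parzen, E. (1962). On estimation of a probability density function and mode. {\it Ann. Math. Statist.}, {\bf 33}, 1065--1076.
\item Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in sample-heterogeneous distributions. {\it Inf. Inference}, {\bf 11}, 959--1036.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. {\it Econometrica}, {\bf 57}, 1403--1430.
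\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\it Econometrica}, {\bf 56}, 931--954.
\end{description}

\section{Appendix: Proofs}

In the proofs of the upper bounds we condition on the sets $\mathscr D_1,\mathscr D_2,\mathscr R$. Among $m$ given core indices, the number in $\mathscr R$ is hypergeometric, with mean at least $m/2$ and variance at most $m$. It is therefore at least $m/4$ with probability at least $1-16/m$. Since {\it A4} implies $m\to\infty$, we may assume this event. We argue along an arbitrary sequence of parameters, which gives the stated uniformity.

\pf{Lemma 3.1} Write $f^\wedge(u)=\int e^{{\rm i}u^Tz}f(z)dz$. The transform of $e^{-|z|}$ is $\Pi(u)=c_d(1+|u|^2)^{-(d+1)/2}$ with $c_d>0$, and
$$c(1+|y|)^{-d-1}\le\Pi(u-y)/\Pi(u)\le C(1+|y|)^{d+1}.$$
Since $w^\wedge=(2\pi)^{-d}\Pi*\chi^\wedge$, and $\chi^\wedge$ is nonnegative, nonzero and rapidly decreasing,
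\begin{equation}\label{what}w^\wedge(u)\asymp(1+|u|)^{-d-1}.\end{equation}
Let $F_x(z)=V(x,z)x^Tq(x,z)$ and $0<s\le1$. By {\it A3}, the compactly supported function $\chi(z)\{F_x(sz)-F_x(0)\}$ and its derivatives up to order $2d+2$ are $O(s)$, uniformly in $|x|\le1$. Its transform is thus at most $Cs(1+|y|)^{-2d-2}$ in norm. Convolving with $\Pi$ gives
\begin{equation}\label{pert}
\Big|\int e^{{\rm i}u^Tz}w(z)F_x(sz)\,dz-w^\wedge(u)F_x(0)\Big|\le Cs\,w^\wedge(u).
\end{equation}
The matrix
$$\Sigma=\int F_x(0)\nu(dx)=\frac12\iint(x-x')(x-x')^Tq(x,0)q(x',0)\nu(dx)\nu(dx')$$
is positive definite by {\it A3}. At $z=0$ we have $\int VV^Tq\,d\nu=(\int q\,d\nu)\Sigma$. By continuity, for small $\rho_0$,
\begin{equation}\label{nondeg}
\int q(x,z)\nu(dx)\ge c,\qquad\int(VV^Tq)(x,z)\nu(dx)\succeq c\,{\bf I}\qquad(|z|\le\rho_0).
\end{equation}

(i) Put $\delta=(\beta-b)/r$. For individual $i$, the argument of $\psi_l$ is $Z_i^Tv_i+X_i^T\delta+\epsilon_i/r$. At $b=\beta$ it does not involve $X_i$. Since $\int V(x,z)q(x,z)\nu(dx)=0$ by antisymmetry,
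\begin{equation}\label{unbiased}E[V(X_i,Z_i)g_{\tau,\beta}(O_i)]=0\quad\hbox{for every }i.\end{equation}

Now take a single weight $w(z/s)$ with $s=\rho2^{-p}$, and let $\varphi$ be the characteristic function of $\epsilon$. By (\ref{psi}), the corresponding matrix $J(b)$ is
$$s^d\,{\rm Re}\int dG(v)\int_0^1dt\;t^l(1-t)\varphi(t/r)\int\nu(dx)\,e^{{\rm i}tx^T\delta}\int e^{{\rm i}stz^Tv}w(z)F_x(sz)\,dz.$$
Define
$$S^*_{lp}=s^d\int dG(v)\int_0^1t^l(1-t)\,{\rm Re}\,\varphi(t/r)\,w^\wedge(stv)\,dt.$$
By {\it A2} and $r\ge1$, we have $|\varphi(t/r)|\le1\le2\,{\rm Re}\,\varphi(t/r)$. Hence (\ref{pert}) and $|e^{{\rm i}tx^T\delta}-1|\le|\delta|$ give
\begin{equation}\label{jac}
|J(\beta)-S^*_{lp}\Sigma|\le C_0\rho S^*_{lp},\qquad|J(b)-J(\beta)|\le C_0|\delta|S^*_{lp},
\end{equation}
where $C_0$ depends only on the design and $\chi$. Put $S_\tau=S^*_{1j}$ if $l=1$, and $S_\tau=\sum_{p\le j}2^{p-j}S^*_{0p}$ if $l=0$. By linearity, (\ref{jac}) holds for $J_\tau$ and $S_\tau$. Part (i) follows once $3C_0\rho_0\le\lambda_{\min}(\Sigma)/2$.

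(ii) For $l=0$ the upper bound holds because $\psi_0$, $\psi_0'$ and $q$ are bounded. For $l=1$, fix $x$ and $\epsilon$, and use $|\psi_1(u)|+|\psi_1'(u)|\le C/(1+|u|)$ together with
$$\sup_{y\in\mathbb R}\int_{|z|\le s}\frac{dz}{(1+|z^Tv+y|)^2}\le\frac{Cs^d}{1+s|v|},\qquad s=\rho2^{-j}.$$
This inequality follows by integrating first in the direction of $v$.

For the lower bound, the function $u\mapsto E\psi_l^2(u+\epsilon)$ is continuous, and it is positive because $\epsilon$ is not constant. For $l=0$ it has positive limits at $\pm\infty$, so it is bounded away from zero, and (\ref{nondeg}) gives the claim. For $l=1$ it is at least $c$ on $[-2,2]$. As $w\ge1/2$ near the origin, (\ref{nondeg}) yields
$$\bP g_{\tau,b}^2\ge c\int{\rm Leb}\{z:|z|\le c2^{-j},\ |z^Tv|\le1\}\,dG(v)\ge cQ_1(j).$$

(iii) Apply (\ref{what}), recalling that $\rho$ is fixed. Restricting the integral in $S^*_{lp}$ to $t\le\{2(1+s|v|)\}^{-1}$ gives $S^*_{lp}\ge cQ_{l+1}(p)$. The bound $\int_0^1(1+st|v|)^{-d-1}dt\le(1+s|v|)^{-1}$ gives $S^*_{lp}\le CQ_1(p)$. $\Box$

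\pf{Lemma 3.2} Let $a$ be the center of the ball in {\it A1}. Then $G(|v|\le r_0)\ge\alpha/4$ for every $r\ge1$, and so $Q_2(0)\ge c\alpha$. Write $e_{lj}=S_\tau^2/N_\tau$. Lemma 3.1(iii) gives
$$e_{1j}\ge cQ_2(j)^2/Q_1(j),\qquad e_{00}\ge cQ_1(0)^2.$$

For $d\ge3$,
$$\max(e_{10},e_{00})\ge c\{\alpha^2/Q_1(0)\}^{2/3}\{Q_1(0)^2\}^{1/3}=c\alpha^{4/3}.$$
This trade-off between a local statistic and a median-like one is the idea of Compton and Valiant (2024, Lemma 2.2).

For $d=2$, let $j=\lfloor\frac18\log_2(1/\alpha)\rfloor$, so that $j+1\asymp L$. Write $Q_1(0)=Q'+Q''$, where $Q'$ is the integral over $|v|\le2^j$. If $Q'\ge Q''$, then $Q_1(0)\le2Q'\le2^{j+2}Q_2(0)$, and therefore
$$e_{10}\ge c2^{-j}Q_2(0)\ge c\alpha^{9/8}\ge c\alpha^{4/3}L^{1/3}.$$
Suppose instead that $Q'<Q''$. Then $e_{10}\ge c\alpha^2/Q''$. The weight $W_{0j}$ is supported in the unit disc and is at most $2\min(1,2^{-j}/|z|)$, so $\int W_{0j}^2\le C4^{-j}(j+1)$. Its slope satisfies
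$$S_\tau\ge c2^{-j}\sum_{p=0}^j\int\frac{dG(v)}{2^p+|v|}\ge c2^{-j}(j+1)Q''.$$
Hence $e_{0j}\ge cL(Q'')^2$, and $\max(e_{10},e_{0j})\ge e_{10}^{2/3}e_{0j}^{1/3}\ge c\alpha^{4/3}L^{1/3}$.

For $d=1$, put $j_*=\lfloor\log_2(1/\alpha)\rfloor$ and $\mu_p=2^{-p}G(|v|\le2^pr_0)$. Let $j$ maximize $\mu_p$ over $0\le p\le j_*$. Then $\mu_j\ge\alpha/4$ and $Q_2(j)\ge c\mu_j$. Splitting the line into dyadic shells gives
$$Q_1(j)=\int\frac{dG(v)}{2^j+|v|}\le\mu_0+2\sum_{p=1}^{j_*}\mu_p+2^{-j_*}\le CL\mu_j.$$
Thus $e_{1j}\ge c\mu_j/L\ge c\alpha/L$. This proves (\ref{good}).

For the last claim, if $l=0$ then $N_\tau\ge4^{-j}\int w_0^2\ge cn^{-1/4}$. If $l=1$ then $S_\tau\le CN_\tau$, so (\ref{good}) implies $N_\tau\ge c\,\cI$. In both cases $N_\tau/\eta_n\to\infty$. $\Box$

\pf{Lemma 3.3} We first derive a standard relative deviation bound for variables that are not identically distributed. Let $U_1,\dots,U_{n_1}$ be independent, with empirical law $\mathbb P$ and average law $\mathbb E$. Let $\mathcal F$ be a uniformly bounded class that has an $L_1(\mu)$-net of radius $n^{-2}$ and size at most $n^C$ for every probability measure $\mu$. Then, with probability $1-O(n^{-2})$,
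\begin{equation}\label{dev}
|\mathbb Pf-\mathbb Ef|\le C\big(\sqrt{\eta_n\mathbb Ef^2}+\eta_n\big)\quad\hbox{for all }f\in\mathcal F.
\end{equation}
Our classes are continuous in their real parameters, so the suprema are measurable.

To prove (\ref{dev}), let $\mathbb P'$ be the empirical law of an independent copy $(U_i')$. Swapping $U_i$ and $U_i'$ by independent fair coins preserves the joint law and leaves $\mathbb P+\mathbb P'$ unchanged. Hoeffding's inequality for the coins, applied on a net for $(\mathbb P+\mathbb P')/2$, shows that with probability $1-O(n^{-2})$,
$$|(\mathbb P-\mathbb P')f|\le C\big(\sqrt{\eta_n(\mathbb P+\mathbb P')f^2}+\eta_n\big)$$
for all members of $\mathcal F$ and for their squares. The bound for squares gives $\mathbb Pf^2\le2\mathbb P'f^2+C\eta_n$, so $\mathbb P+\mathbb P'$ may be replaced by $\mathbb P'$ on the right. For each fixed $f$, the inequalities $\mathbb P'f^2\le4\mathbb Ef^2$ and $|\mathbb P'f-\mathbb Ef|\le2(\mathbb Ef^2/n_1)^{1/2}$ hold together with probability at least $1/2$. So if (\ref{dev}) fails with a large enough constant, the symmetrized bound fails with conditional probability at least $1/2$. This proves (\ref{dev}).

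We also use Lemma 22 of Nolan and Pollard (1987). It states that if $\phi$ has bounded variation, the functions $\phi(\gamma^Tx+\gamma_0)$ on a Euclidean space have $L_1(\mu)$ covering numbers at most $C\varepsilon^{-C}$ at radius $\varepsilon\le1$, uniformly in $\mu$. The functions $\psi_l$ and $\psi_l'$ have bounded variation, and there are $O(\log n)$ weights, all bounded by 2. Hence the class $\mathcal F_0$ formed by the $g_{\tau,b}$ and the coordinates of $x\dot g_{\tau,b}$ has the required nets. So do its squares and its products with a fixed bounded function.

Let $V_h=E\widehat V_k$, and take suprema over $|x|\le1$, $|z|\le1$. Taylor's formula gives
\begin{equation}\label{bias}\sup|V_h-V|\le Ch^{d+1}=o(n^{-1/2}).\end{equation}
Writing $K_h$ as a Fourier integral, as in Parzen (1962), gives
$$E\sup|\widehat V_k-V_h|\le Cn^{-1/2}\int|K^\wedge(hu)|\,du\le Cn^{-1/2}h^{-d}\to0.$$
Thus $\sup|\widehat V_k|\le C$ with probability tending to one. Condition on the data in $\mathscr D_k$, and let $U_i$, $i\in\mathscr R$, consist of $O_i$ and its coin. Then (\ref{dev}) gives
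\begin{equation}\label{dev2}
|(P_k-\bP)(\widehat V_kf)|+|(P_k-\bP)f^2|\le C\Big(\sqrt{\eta_n\bP f^2}+\eta_n\Big),\qquad f\in\mathcal F_0.
\end{equation}
This implies the third assertion.

It remains to bound $\bP[(\widehat V_k-V)f]$. The quantity $\bP[\widehat V_kf]$ is an average of $n_0$ i.i.d.\ terms with mean $\bP[V_hf]$. The term with index $i'$ has norm at most $2T_f(X_{i'},Z_{i'})$, where
$$T_f(x',z')=\one\{|x'|\le1\}\,\bP\big[|K_h(Z-z')||f|\big].$$
Since $q$ is bounded, $T_f\le C$, and the Cauchy--Schwarz inequality gives $T_f^2\le C\,\bP[|K_h(Z-z')|f^2]$. Also $T_f$ vanishes unless $|x'|\le1$ and $|z'|\le2$. Integrating over this set, we obtain
\begin{equation}\label{Tf}T_f\le C,\qquad ET_f^2(X,Z)\le C\,\bP f^2.\end{equation}
Bernstein's inequality on an $L_1(\bP)$-net now bounds $|\bP[(\widehat V_k-V_h)f]|$ by the right side of (\ref{dev2}), with probability tending to one. The bound extends to all of $\mathcal F_0$ because $\widehat V_k$ and $V_h$ are bounded. Together with (\ref{bias}) and (\ref{dev2}), this proves the first two assertions. $\Box$

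\pf{Lemma 3.4} Work on the event of Lemma 3.3. As $M_\tau(\beta)=0$, the criterion in Step 1 is at most $C\sqrt{\eta_n}$ at $\beta$, and hence also at $\widetilde\beta$. Lemmas 3.3 and 3.1(ii) then give
$$|M_\tau(\widetilde\beta)|\le C\sqrt{\eta_n(N_\tau+\eta_n)}\quad\hbox{for all }\tau.$$
Take $r=\max(1,|\widetilde\beta-\beta|/\rho)$, and let $\tau$ be the index supplied by Lemma 3.2 at this scale. Integrating $J_\tau$ along the segment from $\beta$ to $\widetilde\beta$ and using Lemma 3.1(i), we get $|M_\tau(\widetilde\beta)|\ge cS_\tau|\widetilde\beta-\beta|/r$. Therefore
$$\min(|\widetilde\beta-\beta|,\rho)\le C\sqrt{\eta_n/\cI}=C\omega_n\sqrt{\log n}.$$
The right side tends to zero, which proves the first claim.

For $r=1$ we now have ${\rm tr}\,J_\tau(\widetilde\beta)\asymp S_\tau$ and $\widehat s_\tau(\widetilde\beta)^2\asymp N_\tau+\eta_n$. Put $\zeta_\tau=S_\tau/\sqrt{N_\tau+\eta_n}$. By Lemma 3.3, the criterion in Step 2 lies between $c\zeta_\tau-C\sqrt{\eta_n}$ and $C\zeta_\tau+C\sqrt{\eta_n}$. By Lemma 3.2, some index with $r=1$ has $\zeta_\tau\ge c\sqrt{\cI}$. Since $\eta_n=o(\cI)$, it follows that $\zeta_{\widehat\tau}\ge c\sqrt{\cI}$, which implies (\ref{good}). $\Box$

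\pf{Theorem 3.5} Let $E_*$ denote expectation given all the index sets and the data in $\mathscr D_1\cup\mathscr R_1$. These determine $\widetilde\beta$ and $\widehat\tau$, and we may assume that the conclusions of Lemma 3.4 hold. Drop the subscript $\widehat\tau$. Then
$$S^2/N\ge c\,\cI,\qquad N/\eta_n\to\infty.$$

We first study $\widehat M_2(\beta)=\sum_{i,i'}H_{ii'}(g_\beta)$. For $f$ equal to $g_\beta$, $g_{\widetilde\beta}$ or their difference, put
$$A_i(f)=\sum_{i'}E_*[H_{ii'}(f)\mid O_i]=\frac2{n_1}V_h(X_i,Z_i)f(O_i),\qquad
B_{i'}(f)=\sum_iE_*[H_{ii'}(f)\mid O_{i'}].$$
Because $\mathscr R_2\subset\mathscr R$, we have $\sum_iE_*f^2(O_i)\le n\bP f^2$ and $|B_{i'}(f)|\le CT_f(X_{i'},Z_{i'})/n$. Using (\ref{Tf}), $\int K_h^2\le Ch^{-d}$ and $nh^d\to\infty$, we find
\begin{gather}
|A_i|+|B_{i'}|\le\frac Cn,\qquad\sum_iE_*|A_i|^2+\sum_{i'}E_*|B_{i'}|^2\le\frac{C\,\bP f^2}n,\label{AB}\\
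\sum_{i,i'}E_*|H_{ii'}|^2\le\frac{C\,\bP f^2}{n^2h^d}=o(1)\frac{\bP f^2}n.\label{HH}
\end{gather}
From now on $A_i$ and $B_{i'}$ refer to $f=g_\beta$. By (\ref{unbiased}) and (\ref{bias}),
$$\sum_i|E_*A_i|\le Ch^{d+1}\sqrt N=o(\sqrt{N/n}).$$
The same bound holds for $\sum_{i'}|E_*B_{i'}|$, since $E_*B_{i'}=n_0^{-1}\sum_iE_*A_i$. In the Hoeffding decomposition of $\sum H_{ii'}$, the doubly centered terms are mutually orthogonal, and their total second moment is at most (\ref{HH}). Hence
\begin{equation}\label{lin}
\widehat M_2(\beta)=\sum_i(A_i-E_*A_i)+\sum_{i'}(B_{i'}-E_*B_{i'})+o_p(\sqrt{N/n}).
\end{equation}
The summands are conditionally independent. Their total covariance is $\Xi+o(N/n)$, where
$$\Xi=\sum_iE_*A_iA_i^T+\sum_{i'}E_*B_{i'}B_{i'}^T.$$

We claim that, with probability tending to one, all eigenvalues of $\Xi$ are of exact order $N/n$. The upper bound is (\ref{AB}). For the lower bound, $g_\beta(O_i)$ is $\one\{|X_i|\le1\}$ times a function of $(Z_i,\epsilon_i)$ that vanishes for $|Z_i|>\rho$. So (\ref{nondeg}), (\ref{bias}) and the boundedness of $q$ give $\Xi\succeq cn^{-1}(E_*P_2g_\beta^2)\,{\bf I}$ for large $n$. By Lemmas 3.1(ii) and 3.3, $P_2g_\beta^2\ge cN$ with probability tending to one. Its conditional variance is at most $CN/n=o(N^2)$. Thus $E_*P_2g_\beta^2\ge cN$ with probability tending to one, and the claim follows.

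The summands in (\ref{lin}) are bounded by $C/n=o(\sqrt{N/n})$. Lindeberg's theorem, applied conditionally, gives
\begin{equation}\label{clt}
\Xi^{-1/2}\widehat M_2(\beta)\stackrel D\longrightarrow N(0,{\bf I}),\qquad\widehat M_2(\beta)=O_p(\sqrt{N/n}).
\end{equation}

We turn to the variance estimator. Given $O_i$, the entries in row $i$ are independent, so $E_*|\sum_{i'}H_{ii'}(f)-A_i(f)|^2\le\sum_{i'}E_*|H_{ii'}(f)|^2$. The analogous bound holds for columns. Moreover,
$$\bP(g_{\widetilde\beta}-g_\beta)^2\le|\widetilde\beta-\beta|^2\sup_b\bP\dot g_b^2=o(N).$$
Apply (\ref{HH}) to $g_{\widetilde\beta}$ and (\ref{AB}) to $g_{\widetilde\beta}-g_\beta$. This yields
$$\sum_iE_*|H_{i\cdot}-A_i|^2+\sum_{i'}E_*|H_{\cdot i'}-B_{i'}|^2=o(N/n).$$
By the Cauchy--Schwarz inequality, $\widehat\Xi=\sum A_iA_i^T+\sum B_{i'}B_{i'}^T+o_p(N/n)$. By (\ref{AB}), the entries of these sums have conditional variance at most $CN/n^3=o(N^2/n^2)$. Therefore $\widehat\Xi=\Xi+o_p(N/n)$, and (\ref{clt}) holds with $\widehat\Xi$ in place of $\Xi$.

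Finally, consider Step 3 on the event of Lemma 3.3. For large $n$, the ball $|b-\widetilde\beta|\le\rho$ contains $\beta$ and lies within distance $2\rho$ of it. Uniformly on this ball,
\begin{equation}\label{Jhat}|\widehat J_2(b)-J(b)|\le C\sqrt{\eta_nN}=o(S).\end{equation}
Lemma 3.1(i) then gives $u^T\widehat J_2(b)u\ge cS|u|^2$, and so $|\widehat M_2(b)-\widehat M_2(\beta)|\ge cS|b-\beta|$. As $|\widehat M_2(\widehat\beta)|\le|\widehat M_2(\beta)|$,
$$|\widehat\beta-\beta|\le C|\widehat M_2(\beta)|/S=O_p\big(\sqrt{N/n}\,/S\big)=O_p(\omega_n).$$
With probability tending to one, $\widehat\beta$ is thus an interior minimizer, so $\widehat J^T\widehat M_2(\widehat\beta)=0$. Since $\widehat J$ is nonsingular, $\widehat M_2(\widehat\beta)=0$. By (\ref{Jhat}) and the last bound in Lemma 3.1(i),
$$\widehat M_2(\beta)=\int_0^1\widehat J_2\big(\beta+t(\widehat\beta-\beta)\big)dt\;(\widehat\beta-\beta)=\widehat J(\widehat\beta-\beta)+o_p(\sqrt{N/n}).$$
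The asymptotic normality now follows from (\ref{clt}). Also $\widehat J^{-1}\widehat\Xi^{1/2}=O_p(\sqrt{N/n}\,/S)=O_p(\omega_n)$. $\Box$

\pf{Theorem 3.6} For a law $\mu$ on $\mathbb R^d$, let $f_z$ be the density of $z^T\theta+\epsilon$ when $\theta\sim\mu$, and let $I(z)=\int(f_z')^2/f_z$. By convexity of Fisher information, $I(z)\le1$. It suffices to find $\mu$ with
\begin{equation}\label{prior}
\mu(|\theta|\le1)\ge\min(1,16\alpha),\qquad E[|X|^2I(Z)]\le C\,\cI.
\end{equation}
To see this, draw the $\theta_i$ independently from $\mu$. By Chebyshev's inequality, the array lies in $\Theta_n(m)$ with probability at least $7/8$. Take two values of $\beta$ at distance $2c\omega_n$. Since
$$\int\big\{\sqrt{f_z(y-t)}-\sqrt{f_z(y)}\big\}^2dy\le t^2I(z)/4,$$
the squared Hellinger distance between the two laws of the sample is at most $nc^2\omega_n^2E[|X|^2I(Z)]\le Cc^2$. For small $c$, their total variation distance is at most $1/4$. Under one of the two laws, $\check\beta$ therefore errs by at least $c\omega_n$ with probability at least $3/8$. Subtracting $1/8$ gives (\ref{lower}).

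If $\alpha$ exceeds a fixed positive constant, the point mass at zero satisfies (\ref{prior}). So we assume that $\alpha$ is small. We need a bound for mixtures $f=\sum_j\pi_j\phi_{s_j}$, where $\phi_s$ is the $N(0,s^2)$ density and $s_0\le s_1\le\cdots$. For $p\ge j$ we have $s_p\phi_{s_p}\ge s_j\phi_{s_j}$. Hence $f\ge s_jD_j\phi_{s_j}$ with $D_j=\sum_{p\ge j}\pi_p/s_p$. Minkowski's inequality gives
\begin{equation}\label{fisher}
\Big(\int\frac{(f')^2}f\Big)^{1/2}\le\sum_j\pi_j\Big(\int\frac{(\phi_{s_j}')^2}f\Big)^{1/2}\le\sum_j\pi_js_j^{-3/2}D_j^{-1/2}.
\end{equation}

Let $d\ge2$. We hide the core in a diffuse background, as Chierichetti et al.\ (2014) and Liang and Yuan (2020) do for mean estimation. Take $\mu=16\alpha\delta_0+(1-16\alpha)N(0,R^2{\bf I})$ with $R\ge1$, and put $s=(1+R^2|z|^2)^{1/2}$. By (\ref{fisher}), $I(z)\le C(\alpha^2s+s^{-2})$. Apply {\it A5} on $|z|\le1/R$, on the dyadic shells between $1/R$ and $1$, and on $|z|>1$. This gives
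$$E[|X|^2I(Z)]\le\begin{cases}C\{\alpha^2R+R^{-2}\log(eR)\},&d=2,\\ C(\alpha^2R+R^{-2}),&d\ge3.\end{cases}$$
The respective choices $R=\alpha^{-2/3}L^{1/3}$ and $R=\alpha^{-2/3}$ yield (\ref{prior}).

Let $d=1$. We use a mixture over many scales, whose root density imitates the truncated logarithm of Moser (1971). For an integer $j_*\ge0$ take
$$\mu=\sum_{j=0}^{j_*}\pi_jN(0,4^j),\qquad\pi_j=\kappa\,2^{j-j_*}(j_*-j+1),$$
where the normalizing constant $\kappa$ lies in $[1/4,1]$. For an absolute constant $c_0>0$,
$$\mu([-1,1])\ge c\sum_j\pi_j2^{-j}\ge c_0(j_*+1)^22^{-j_*}.$$
Let $j_*$ be the largest integer for which the right side is at least $16\alpha$. Maximality gives $2^{-j_*}\le C\alpha/(j_*+1)^2$, and hence $j_*+1\ge cL$.

We apply (\ref{fisher}) with $s_j=(1+4^jz^2)^{1/2}$. Suppose that $2^{-p-1}<|z|\le2^{-p}$ with $0\le p\le j_*$. For $j\ge p$ we have $s_j\asymp2^{j-p}$ and $D_j\asymp2^{p-j_*}(j_*-j+1)^2$. The $j$th term of (\ref{fisher}) is then at most
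$$C\,2^{(p-j_*)/2}\,2^{-(j-p)/2}.$$
For $j<p$ we have $s_j\ge1$ and $D_j\ge D_p$, so the $j$th term is at most
$$C\,2^{(p-j_*)/2}\,2^{j-p}(p-j+1).$$
Summing over $j$ gives $I(z)\le C2^{p-j_*}$. For $|z|>1$ we have $s_j\asymp2^j|z|$, and the same calculation gives $I(z)\le C2^{-j_*}z^{-2}$. For $|z|\le2^{-j_*-1}$ we use $I(z)\le1$. By {\it A5}, each of these $j_*+3$ regions contributes at most $C2^{-j_*}$ to $E[|X|^2I(Z)]$. Hence
$$E[|X|^2I(Z)]\le C(j_*+1)2^{-j_*}\le C\alpha/L,$$
which is (\ref{prior}). $\Box$

\pf{Theorem 3.7} Put $\cI=\alpha^2$, so that $(n\cI)^{-1/2}=\sqrt n/m$ and $\eta_n=o(\cI)$. Define $V$ and $\Sigma$ from the density in {\it A3$'$}. Then (\ref{nondeg}) and (\ref{unbiased}) hold as before. The proof of Lemma 3.3 applies with $d'$ for $d$, since $\arctan$ and its derivative have bounded variation. Beyond these facts, the proofs of Lemma 3.4 and Theorem 3.5 use only Lemma 3.1(i), (ii) and Lemma 3.2. We verify these with $N_\tau=1$ and
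$$S_\tau=\int dG(v)\int w_0(z^c-z_0^c)\,E\psi'(z^Tv+\epsilon/r)\,dz^c,\qquad z=(z^c,z_0^f).$$

On the support of the weight, $\int Vx^Tq\,d\nu=\Sigma+O(\rho)$. Also $\psi'>0$, and $|\psi'(u+t)-\psi'(u)|\le C|t|\psi'(u)$ for $|t|\le1$. These facts give (\ref{jac}) for $|\delta|\le1$, and hence Lemma 3.1(i) for small $\rho$. Lemma 3.1(ii) holds because $\psi$ and $\psi'$ are bounded and $\inf_uE\psi^2(u+\epsilon)>0$. If $a$ is the center of the ball in {\it A1}, then $z^Tv_i$ is bounded for the core indices, uniformly in $r\ge1$. Since $P(|\epsilon|\le C)\ge1/2$, we get $S_\tau\ge c\alpha$. This is (\ref{good}), and $N_\tau/\eta_n\to\infty$ is immediate.

For the lower bound, it again suffices to verify (\ref{prior}) for small $\alpha$. Let the intercept coordinate of $\theta$ be $N(0,R^2)$ and the other coordinates be zero. Take $R=c/\alpha$, with $c$ so small that $\mu(|\theta|\le1)\ge16\alpha$. Then $I(Z)=(1+R^2)^{-1}\le C\alpha^2$, as required. $\Box$

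\pf{Corollary 3.8} Let bars denote averages over $\mathscr A$. Since $\sum_{\mathscr A}u_i=0$,
$$\overline{ZZ^T}\big(\widehat{\overline\theta}_{\mathscr A}-\overline\theta_{\mathscr A}\big)=\frac1{|\mathscr A|}\sum_{i\in\mathscr A}\big\{(Z_iZ_i^T-\Gamma)u_i+Z_i\epsilon_i\big\}-\overline{ZX^T}(\widehat\beta-\beta).$$
The matrix $\overline{ZZ^T}$ converges in probability to $\Gamma$, which is positive definite by {\it A3}. The last term is $O_p(\omega_n)$ by Theorem 3.5. The average on the right has mean zero and covariance $O(|\mathscr A|^{-1})$. This proves the rate.

Under the additional assumptions, the last term is $o_p(|\mathscr A|^{-1/2})$. The summands are independent, and their average covariance tends to $\Lambda+\sigma^2\Gamma$. Lindeberg's condition follows from $E|Z|^4<\infty$, $E\epsilon^2<\infty$, $\sum_{\mathscr A}|u_i|^2=O(|\mathscr A|)$ and $\max_{\mathscr A}|u_i|^2=o(|\mathscr A|)$. The stated limit follows. $\Box$

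\end{document}
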